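# The Separating Solution of the Nonnegative PCA Algorithm Can Be Unstable and Almost Never Reached

Claude

*Autonomous unpublished manuscript*

***Abstract*—Plumbley and Oja conjectured that their nonnegative PCA algorithm separates independent, nonnegative, well-grounded sources from any start at which each output is sometimes positive. We show that, for any number $n\ge3$ of sources, the separating solution itself can be unstable. This happens when one source is bounded and the others share an unbounded distribution which, relative to its upper tail, is sufficiently thin near zero. Under further regularity conditions and an explicit inequality on the means, the ode of the algorithm finds the sources only from a set of initial matrices of measure zero. If the sources also have densities and finite fourth moments, the online algorithm with learning rates such as $1/k$ fails with probability one from every initial matrix that is not already a solution. All the conditions are met by inverse gamma sources of large enough shape together with one suitable bounded source.**

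***Index Terms*—Independent component analysis (ICA), instability, nonlinear principal component analysis (nonlinear PCA), nonnegative sources, stochastic approximation.**

## I. Introduction

In independent component analysis (ICA) we observe samples of $x=As$, where $A$ is an unknown nonsingular $n\times n$ matrix and $s$ has independent unit-variance components, and we wish to recover $s$ [1]. Suppose that each source is nonnegative and *well grounded*, meaning that $\Pr(s_i<\epsilon)>0$ for all $\epsilon>0$. Plumbley [2] proved that an orthogonal matrix $H$ then satisfies $Hs\ge0$ almost surely if and only if it is a permutation matrix. So if the data are whitened to $z=Vx$ without removing the mean, it only remains to rotate them into the positive orthant.

For this purpose Plumbley and Oja [3] proposed the *nonnegative PCA* rule

$$\Delta W=\eta\, g_+(y)\,\big(z-W^Tg_+(y)\big)^T,\qquad y=Wz, \tag{1}$$

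where $g_+(y)=\max(0,y)$ componentwise. They conjectured that the associated ordinary differential equation (ode) finds the sources whenever each initial output is positive with nonzero probability. They proved this for $n=1$ and analyzed stationarity for $n=2$. They also pointed out that even the local stability of the solution was unproved, since it lies on the edge of the region where the rule is linear [3, Sec. III-B].

There are good reasons to expect stability. The linear subspace rule is well understood [4], and the nonlinear PCA rule has stable separating points for suitable smooth odd nonlinearities [5]. At orthogonal matrices, (1) follows the exact gradient of Xu's reconstruction error [3], [6]. That error is a Lyapunov function for a related flow confined to the orthogonal group [7], whose discrete-time form is studied in [8]. The rule also works in experiments, and serves as a baseline for biologically motivated networks [9], [10]. However, (1) does not preserve orthogonality [3, Lemma 5], and we know of no published result that decides its stability.

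We show that the solution can be unstable, and that for a class of sources it is reached with probability zero. Such a failure is different from capture by a spurious local minimum, because neither restarting nor a very accurate initial estimate will cure it.

The cause can be seen with three sources. Let $s_0$ be bounded, and let $s_1,s_2$ be rarely small and occasionally large. Rotate the solution slightly, so that $y_1$ and $y_2$ each contain $-\epsilon s_0$. Orthogonality then forces

$$y_1\approx s_1-\epsilon s_0-\tfrac12\epsilon^2s_2,\qquad y_2\approx s_2-\epsilon s_0-\tfrac12\epsilon^2s_1 .$$

The rectifier detects the first-order error in $y_1$ when $s_1$ is of order $\epsilon$, and the second-order error when $s_2$ is of order $\epsilon^{-2}$. If events of the second kind dominate, the updates push the weights away from orthogonality. The linear part of the rule pulls them back, but it does so obliquely, because the data have nonzero mean. The net effect is to increase $\epsilon$.

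Our proofs use an increasing function in the manner of Chetaev [11], the ode method for stochastic approximation [12], and a rank argument of the type used for nonlinear state-space models [13, Ch. 7]. Classical nonconvergence results such as [14] need an unstable eigenvalue and noise that persists at the equilibrium. Neither is present here.

Section II states the results. Section III analyzes the ode and Section IV the online algorithm. Section V gives examples, including one where the drift destroys a nearly perfect separation.

## II. Algorithm and Main Results

### A. Parameter Update Step

Throughout, the sources are independent, nonnegative, well grounded and of unit variance. As in [3], whitening is exact, so $VA$ is orthogonal. In terms of $H=WVA=[h_{ij}]$ we have $y=Hs$, and (1) becomes

$$H_{k+1}=H_k+\eta_k\,\phi(H_k,s^{(k)}),\qquad \phi(H,s)=g_+(Hs)\big(s-H^Tg_+(Hs)\big)^T, \tag{2}$$

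where the $s^{(k)}$ are independent copies of $s$. The ode is

$$\dot H=E\{\phi(H,s)\}. \tag{3}$$

We write $\|\cdot\|$ for the Frobenius norm. The right side of (3) is locally Lipschitz. With $\hat s=H^Tg_+(y)$ we have $\frac{d}{dt}\|H\|^2=2E\{\hat s^T(s-\hat s)\}\le\frac12E|s|^2$, so solutions exist for all $t\ge0$.

Let $\mathcal P$ be the set of permutation matrices. Conjecture 1 of [3] asserts that the solution of (3) converges to a point of $\mathcal P$ if and only if initially $\Pr(y_i>0)>0$ for all $i$. This initial condition holds throughout a neighborhood of $\mathcal P$.

### B. Conditions on the Sources

Let $n=m+1$, and number the sources $0,\dots,m$. Let $\bar s=(\mu_0,\dots,\mu_m)^T$ be their mean, and put

$$F(x)=\Pr(s_1<x),\qquad \bar F(x)=\Pr(s_1>x).$$

**(A1)** We have $s_0\le b$ for a constant $b$. The sources $s_1,\dots,s_m$ are unbounded and identically distributed, with mean $\mu$. For every $K>0$,
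$$x^3F(x)=o\big(\bar F(Kx^{-2})\big)\quad\text{as }x\downarrow0 .$$

**(A2)** We have $E\{s_1^{2+p}\}<\infty$ for some $p\in(1,2]$. As $x\downarrow0$, the ratio $\Pr(s_0<x)/x$ stays between two positive constants, and $x^2F(x)=O\big(\int_0^xF\big)$.

**(A3)** The means satisfy
$$\frac{b}{\mu_0}<\frac{2+|\bar s|^2}{1+|\bar s|^2-\mu^2}.$$

*Remark:* If $F(x)\asymp x^a$ at zero and $\bar F(x)\asymp x^{-\alpha}$ at infinity, the limit in (A1) says that $a>2\alpha-3$. Section V shows that all our hypotheses can be met simultaneously for every $n\ge3$.

### C. Main Theorems

*Theorem 1:* Let $n\ge3$ and assume (A1). Then every $P\in\mathcal P$ is an unstable stationary point of (3). That is, for some $\delta>0$ there are initial matrices arbitrarily close to $P$ whose solutions reach distance $\delta$ from $P$. These initial matrices can be taken orthogonal.

*Theorem 2:* Let $n\ge3$ and assume (A1)–(A3). There is a $\delta>0$ such that the solution of (3) satisfies
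$$\limsup_{t\to\infty}\operatorname{dist}(H(t),\mathcal P)\ge\delta$$
for all $H(0)$ outside a set of Hausdorff dimension at most $n^2-\binom{n-1}{2}$. In particular, the initial matrices from which the sources are found form a set of Lebesgue measure zero.

*Theorem 3:* Let $n\ge3$, assume (A1)–(A3), and let the sources have densities and finite fourth moments. Let the rates $\eta_k>0$ be deterministic, with $\sum_k\eta_k=\infty$ and $\eta_k=O(k^{-\beta})$ for some $\beta>5/6$. There is a $\delta>0$ such that, for **every** $H_0\notin\mathcal P$, algorithm (2) satisfies
$$\limsup_{k\to\infty}\operatorname{dist}(H_k,\mathcal P)\ge\delta\quad\text{with probability one.}$$

Since $\phi(PH,s)=P\phi(H,s)$ for $P\in\mathcal P$, it suffices to work near $H=I$. The letters $c$ and $K$ denote positive constants that may change from line to line.

## III. Analysis of the Ode

### A. Coordinates Near the Solution

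This subsection does not use (A1)–(A3). Put $u=g_+(y)$ and $v=g_+(-y)$, so that $u=y+v$. Let $\bar v_i=E\{v_i\}$, and define

$$C=E\{ss^T\}=I+\bar s\bar s^T,\qquad \Gamma=H^TH-I,\qquad N=E\{sv^T\},$$
$$\rho=\|H-I\|,\qquad \nu=\sum_{i,j}N_{ij},\qquad D=\nu+\|\Gamma\|.$$

The entries of $N$ are nonnegative, and $E\{|s||v|\}\le\nu$. By the theorem of [2] quoted above, $D>0$ at every $H\ne I$ near $I$. If $\rho_i$ is the length of row $i$ of $H-I$, then

$$v_i>0\quad\Longrightarrow\quad s_i+v_i\le\rho_i|s| . \tag{4}$$

Hence $N_{ii}\le\rho\nu$ and $D=O(\rho)$.

Write $[X,Y]=XY-YX$ and $\gamma=1/(2+|\bar s|^2)$, and define the skew-symmetric matrices

$$Z=H-H^T+\gamma[\Gamma,C],\qquad \mathcal R(N)=N^T-N-\gamma[N+N^T,C].$$

The identity

$$2(H-I)=Z+\Gamma-\gamma[\Gamma,C]-(H-I)^T(H-I) \tag{5}$$

shows that $\zeta=(Z,\Gamma)$ is a smooth coordinate system near $I$, with $\|\zeta\|\asymp\rho$. We write (3) as $\dot\zeta=f(\zeta)$. For nonsmooth functions, a dot means the right derivative along $f$.

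*Lemma 1:* Near $I$ we have

$$\dot Z=\mathcal R(N)+\mathcal E_1,\qquad \dot\Gamma=-C\Gamma-\Gamma C-N-N^T+\mathcal E_2, \tag{6}$$

with $\mathcal E_1,\mathcal E_2=O(\rho D)$. Consequently $f=O(D)$ and

$$\tfrac{d}{dt}\|\Gamma\|\le2\nu-2\|\Gamma\|+O(\rho D). \tag{7}$$

*Proof:* Since $s-H^Tu=-\Gamma s-H^Tv$, we have

$$\dot H=-E\{us^T\}\Gamma-E\{uv^T\}H=-C\Gamma-N+\mathcal E_0, \tag{8}$$
$$\mathcal E_0=-E\{(u-s)s^T\}\Gamma-E\{(u-s)v^T\}H-N(H-I).$$

As $|u-s|\le\rho|s|$, we get $\mathcal E_0=O(\rho D)$. The equation for $\Gamma$ follows, with
$$\mathcal E_2=\mathcal E_0+\mathcal E_0^T+\dot H^T(H-I)+(H-I)^T\dot H .$$
Next, $\dot H-\dot H^T=[\Gamma,C]+N^T-N+\mathcal E_0-\mathcal E_0^T$. From $C^2=I+\gamma^{-1}\bar s\bar s^T$ we obtain
$$\gamma[C\Gamma+\Gamma C,C]=\gamma[\Gamma,C^2]=[\Gamma,C].$$
The terms linear in $\Gamma$ therefore cancel in $\dot Z$, leaving (6) with $\mathcal E_1=\mathcal E_0-\mathcal E_0^T+\gamma[\mathcal E_2,C]$. Finally, (7) holds because $C\succeq I$. ∎

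For later use, the coefficient of $N_{ij}$ in $a^T\mathcal R(N)q$, for vectors $a$ and $q$, is

$$a_jq_i-a_iq_j-\gamma\big[(a_i\mu_j+a_j\mu_i)\,q^T\bar s-(q_i\mu_j+q_j\mu_i)\,a^T\bar s\big]. \tag{9}$$

### B. Two-Source Case

We first check that the restriction $n\ge3$ is needed.

*Proposition 1:* If $n=2$ and neither source has an atom at zero, then $I$ is asymptotically stable.

*Proof:* Let $z=Z_{01}$. By (6) and (9),
$$\dot z=2\gamma(1+\mu_0^2)N_{10}-2\gamma(1+\mu_1^2)N_{01}+O(\rho D).$$
When $\Gamma=0$, the matrix $H$ is a plane rotation, so $h_{01}=-h_{10}=z/2$. In general these equalities hold up to $O(\|\Gamma\|)$. Thus $z\ge0$ implies
$$N_{10}\le K\|\Gamma\|\,E\{s_1^2\,1_{v_0>0}\}=o(\|\Gamma\|),$$
by (4). Likewise $z\le0$ implies $N_{01}=o(\|\Gamma\|)$. Hence $\frac d{dt}|z|\le-2\gamma\nu+o(D)$. By (7), the function $|z|+\frac\gamma2\|\Gamma\|$ has derivative at most $-\gamma D+o(D)$, and so is a strict Lyapunov function. ∎

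### C. Multisource Case: Instability

From now on $m\ge2$ and (A1) holds, so that $N_{0j}\le b\bar v_j$. Consider
$$\Psi_0=\sum_{j\ge1}Z_{0j}.$$
For $j,l\ge1$, formula (9) shows that $N_{j0}$ enters $\dot\Psi_0$ with coefficient $2\gamma(1+\mu_0^2)$, and $N_{jl}$ with coefficient $2\gamma\mu_0\mu$. Both are positive. So for some $c_0>0$,

$$\dot\Psi_0\ge c_0\nu-K\sum_{j\ge1}\bar v_j-K\rho D . \tag{10}$$

The next lemma shows that the middle term is negligible except near $m$ special directions. Let $e_i$ be the coordinate vectors, and put $J_i=e_0e_i^T-e_ie_0^T$.

*Lemma 2:* Every sequence of matrices $H\ne I$ tending to $I$ has a subsequence of one of two types.

(a) We have $\bar v_j=o(D)$ for all $j\ge1$.

(b) For some $i\ge1$ we have $(H-I)/\rho\to J_i/\sqrt2$, and $\bar v_j=o(D)$ for all $j\notin\{0,i\}$. If (A2) holds, then also $N_{ji}\ge(\mu-o(1))\bar v_i$ for these $j$.

*Proof:* Splitting according to whether $|s|>L$ and using (4), we get

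$$\bar v_j\le \nu/L+L\rho_jF(L\rho_j)\qquad(j\ge1,\ L>0). \tag{11}$$

Next suppose that $h_{ij}\le-x<0$ with $j\ge1$. With probability bounded below, the sources other than $s_j$ contribute at most $K-1$ to $y_i$. If also $s_j>K/x$, then $v_i\ge1$. Therefore

$$\nu\ge c\,x^{-1}\bar F(K/x). \tag{12}$$

Suppose that, along a subsequence and for a fixed $\epsilon>0$, either $\|\Gamma\|\ge\epsilon\rho^2$ or some entry in columns $1,\dots,m$ is at most $-\epsilon\rho^2$. For fixed $L$ and $K$, condition (A1) gives
$$\rho F(L\rho)=o\big(\rho^{-2}\bar F(K\rho^{-2})\big),$$
which is also $o(\rho^2)$ by Chebyshev's inequality. In either case it is $o(D)$, using (12). Letting $L$ be large in (11) gives (a).

Otherwise, $\Gamma=o(\rho^2)$ and all entries in columns $1,\dots,m$ are at least $-o(\rho^2)$. Pass to a subsequence on which $(H-I)/\rho$ converges. The limit is skew-symmetric with nonnegative columns $1,\dots,m$, so it equals $\sum_jx_jJ_j$ with $x_j\ge0$.

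For distinct $j,l\ge1$, each term of $\Gamma_{jl}=\sum_kh_{kj}h_{kl}$ is at least $-o(\rho^2)$, so each term is $o(\rho^2)$. The terms $k=0$ and $k=j$ give

$$x_jx_l=0,\qquad h_{jl}=o(\rho^2). \tag{13}$$

Thus the limit is $J_i/\sqrt2$ for some $i$.

Now $h_{i0}\sim-\rho/\sqrt2$. Consider the event that $s_0\ge\mu_0$, that $s_i<c\rho$ for a small $c$, and that the other sources are below a fixed bound. It gives $\nu\ge c'\rho F(c\rho)$. For $j\notin\{0,i\}$ we have $\rho_j=o(\rho)$, so (11) yields $\bar v_j=o(\nu)$.

For the last assertion, fix $j\notin\{0,i\}$. If $h_{ij}\le0$, then $v_i$ is nondecreasing in $s_j$, and independence gives $N_{ji}\ge\mu\bar v_i$. If $h_{ij}>0$, put
$$v^*=h_{ii}\,g_+(\xi-s_i),\qquad \xi=-h_{ii}^{-1}\sum_{l\ne i,j}h_{il}s_l .$$
Then $v^*$ is independent of $s_j$, and $v^*\ge v_i\ge v^*-h_{ij}s_j1_{v^*>0}$. By (13),
$$N_{ji}\ge\mu E\{v^*\}-o(\rho^2)\Pr(v^*>0).$$

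Let $\Phi(x)=\int_0^xF$, with $\Phi(x)=0$ for $x\le0$. Then $\Pr(v^*>0)=E\{F(\xi)\}$ and $E\{v^*\}=h_{ii}E\{\Phi(\xi)\}$. By (A2), $\rho^2F(x)\le K\Phi(x)$ for all $x\ge c\rho$, so
$$\rho^2F(\xi)\le K\big(\Phi(\xi)+\Phi(c\rho)\big).$$
For small $c$, the probability $\Pr(\xi\ge c\rho)$ is bounded below, so $\Phi(c\rho)\le KE\{\Phi(\xi)\}$. Hence $\rho^2\Pr(v^*>0)\le KE\{v^*\}$, and the assertion follows. ∎

*Proof of Theorem 1:* Let $\mathcal S$ be the space of matrices commuting with all permutations of the indices $1,\dots,m$. It is invariant under (3), because these sources are identically distributed. Since $m\ge2$, it contains no $J_i$, so no sequence in $\mathcal S$ is of type (b).

By (7), (10) and Lemma 2, the function $\Psi_0-\frac{c_0}4\|\Gamma\|$ therefore has derivative at least $c_0D/4$ on $\mathcal S\cap\{\rho\le\delta\}$, for some $\delta>0$.

For small $\epsilon>0$, this function is positive at the orthogonal matrix $\exp(\epsilon\sum_iJ_i)\in\mathcal S$. Suppose the solution starting there kept $\rho\le\delta$. Since the function increases, the solution would stay away from $I$, so $D$ would be bounded below. The function would then grow without bound, which is impossible. ∎

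### D. Multisource Case: An Increasing Function

We now construct a function that increases on a full neighborhood of $I$.

*Lemma 3:* Assume (A1)–(A3). There is a Lipschitz function $\Psi(\zeta)$ with $\Psi(0)=0$ such that, near $\zeta=0$,

$$\dot\Psi\ge cD,\qquad -\Psi\le \max(0,-\Psi_0)+K\|\Gamma\| . \tag{14}$$

*Proof:* We correct $\Psi_0$ near each direction $J_i$, using
$$\Psi_i=\sum_{j\notin\{0,i\}}(Z_{0j}+\lambda Z_{ij}),\qquad \lambda>0 .$$
Let $\kappa=\gamma(m-2)\mu^2<1$. Formula (9) gives the following coefficients in $\dot\Psi_i$, where $j,l\notin\{0,i\}$.

| Entry | Coefficient |
|---|---|
| $N_{j0}$ | $1-\gamma(m-1)\mu^2+\gamma\mu_0(\mu_0+\lambda\mu)$ |
| $N_{jl}$ | $2\gamma\mu(\mu_0+\lambda\mu)$ |
| $N_{ji}$ | $\gamma\mu_0\mu+\lambda(1-\kappa)$ |
| $N_{ij}$ | $\gamma\mu_0\mu-\lambda(1+\kappa)$ |
| $N_{0i}$, $N_{i0}$ | $-\gamma(m-1)\mu(\mu+\lambda\mu_0)$ |

The first four rows are positive when $\lambda<\lambda_*=\gamma\mu_0\mu/(1+\kappa)$. We also require

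$$\gamma\mu_0\mu+\lambda(1-\kappa)>\gamma b(\mu+\lambda\mu_0). \tag{15}$$

At $\lambda=\lambda_*$, the left side is $2\lambda_*$ and the right side is $2\lambda_*\gamma(b/\mu_0)(1+|\bar s|^2-\mu^2)$, so (15) is exactly (A3). Fix $\lambda$ slightly below $\lambda_*$, so that (15) still holds.

Let $\sigma_i$ be the distance from $\zeta/\|\zeta\|$ to $(J_i/\sqrt2,0)$. We claim that for some $c_1,\sigma_*>0$,

$$\dot\Psi_i\ge c_1\nu-o(D) \tag{16}$$

along any sequence of type (a) or (b) in the cone $\sigma_i\le\sigma_*$. There are three groups of entries to control.

1. The entries $N_{00}$, $N_{ii}$ and $N_{0j}$, which are absent from the table, are $o(D)$ by (4) and Lemma 2.
2. In the cone, (5) gives $h_{0i}\ge c\rho$ and $|h_{0j}|\le K(\sigma_*+\rho)\rho$. So $v_0>0$ forces $s_i\le K(\sigma_*+\rho)|s|$, and hence $N_{i0}\le K(\sigma_*+\rho)\nu$.
3. In case (a), $N_{0i}=o(D)$. In case (b), each of the $m-1$ entries $N_{ji}$ is at least $(\mu/b-o(1))N_{0i}$. By (15), a fixed fraction less than one of their contribution exceeds the negative contribution of $N_{0i}$ by at least $cN_{0i}$.

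This proves (16) for all small $\sigma_*$, with $c_1$ independent of $\sigma_*$.

By (6), we always have $\dot\Psi_0\ge-K_0\nu-o(D)$ for some $K_0$. Choose $L$ with $Lc_1\ge K_0+c_0$. Since $\Psi_i$ vanishes at $J_i$, we have $|\Psi_i|\le K\sigma_i\|\zeta\|$. Since $\Psi_0$ is positive at $J_i$, we may shrink $\sigma_*$ until the cones are disjoint and $\Psi_0\ge L|\Psi_i|$ on the $i$th cone. Define

$$\chi(\sigma)=\min\{1,\ \epsilon\log^+(\sigma_*/\sigma)\},\qquad \Psi=\Psi_0+L\sum_{i=1}^m\chi(\sigma_i)\Psi_i-\frac{c_0}4\|\Gamma\| .$$

This function is Lipschitz and satisfies the second inequality in (14).

We have $|\chi'(\sigma)|\le\epsilon/\sigma$ and $|\dot\sigma_i|\le KD/\|\zeta\|$. Differentiating the factors $\chi(\sigma_i)$ therefore changes $\dot\Psi$ by at most $K\epsilon D$, with $K$ independent of $\epsilon$. Along a sequence of type (a), apply (10) and (16). Along one of type (b), eventually $\chi(\sigma_i)=1$, and we apply (16) and the choice of $L$. Together with (7), both cases give
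$$\dot\Psi\ge\big(\tfrac12c_0-K\epsilon-o(1)\big)D .$$
Choose $\epsilon$ with $K\epsilon<c_0/4$. Lemma 2 then excludes any sequence tending to $I$ on which $\dot\Psi<c_0D/4$. ∎

It follows that a solution which stays near $I$ must converge quickly. We allow a small perturbation, for use in Section IV. Put
$$\omega=\rho^p+D,$$
which is a Lipschitz function near $I$.

*Lemma 4:* Assume (A1)–(A3), and let $\delta$ be small. Let $\zeta(t)$ be absolutely continuous, with $\rho\le2\delta$ and $\dot\zeta=f(\zeta)+O(t^{-2})$ for all large $t$. Then $\rho=O(1/t)$ and $\int^\infty\omega\,dt<\infty$.

*Proof:* Along the curve, $d\Psi/dt\ge cD-Kt^{-2}$ almost everywhere. Since $\Psi$ is bounded, $R(t)=\int_t^\infty D$ is finite. As $f=O(D)$, the curve converges. Its limit has $D=0$, and so is $\zeta=0$. Integrating from $t$ to infinity gives
$$\rho\le K(R+1/t),\qquad cR\le-\Psi+K/t .$$

Consider a large $t$ at which $tR$ exceeds a sufficiently large constant. Since $|\Psi|\le K\rho$, these inequalities give $\rho\asymp R$ and $-\Psi\ge c\rho$. By (14) and (5), either $\|\Gamma\|\ge c\rho$, or $h_{0j}\le-c\rho$ for some $j\ge1$.

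In the latter case, fix a small $\epsilon>0$ and consider the event
$$s_j\ge1,\qquad s_0<\epsilon\rho,\qquad s_l<\epsilon\quad(l\ne0,j).$$
On it $v_0\ge c\rho/2$, and by (A2) and well-groundedness its probability is at least $c'\rho$. In both cases, therefore, $D\ge cR^2$.

Thus $\frac{d}{dt}(tR)\le R(1-ctR)<0$ whenever $tR$ is large. Hence $R$ and $\rho$ are $O(1/t)$. Since $p>1$, the function $\omega$ is integrable. ∎

### E. Multisource Case: The Basin of Attraction

We next show that a quickly converging solution has too little time to correct a rotation among the outputs $1,\dots,m$. Let $\mathcal L$ be the space of points $(Z,0)$ for which row $0$ of $Z$ vanishes. Its dimension is $\binom m2\ge1$.

*Lemma 5:* Assume (A1) and (A2). There is an inner product, with norm $|\cdot|_*$, such that for all $\zeta,\zeta'$ near $0$ and all $d\in\mathcal L$,

$$\big\langle\zeta-\zeta'-d,\ f(\zeta)-f(\zeta')\big\rangle_*\le K(\omega+\omega')\big(|\zeta-\zeta'|_*^2+|d|_*^2\big), \tag{17}$$

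where $\omega'=\omega(\zeta')$.

*Proof:* Regard $\psi\in\mathbb R^m$ as a vector with zeroth entry $0$. By (9), the off-diagonal part of row $0$ of $\mathcal R(\psi e_0^T)$ is $G\psi$, where
$$G=(1+\gamma\mu_0^2)I_m-\gamma\mu^2\mathbf 1\mathbf 1^T\succ0 .$$
So we can write uniquely $Z=\mathcal R(\psi e_0^T)+\ell$ with $(\ell,0)\in\mathcal L$. Define
$$|\zeta|_*^2=\psi^TG\psi+\|\ell\|^2+\|\Gamma\|^2 .$$

Let $\Delta$ denote differences between the two points. Put $r=\max(\rho,\rho')$ and $\Omega=\omega+\omega'$.

Let $A_i$ be the event that $v_i>0$ at either point. By (4), on $A_i$ we have $s_i<2r|s_{-i}|$, where $s_{-i}$ omits the $i$th source. Now $\Pr(s_0<x)\le Kx$. Also (A1) and $E\{s_1^3\}<\infty$ give $F(x)=o(x^3)$, so $F(x)\le Kx^p$. Conditioning on $s_{-i}$, we obtain

$$E\{|s|^21_{A_0}\}\le Kr,\qquad E\{|s|^21_{A_i}\}\le Kr^p\quad(i\ge1). \tag{18}$$

Write $\Delta v_0=-\vartheta\,\Delta y_0$ with $0\le\vartheta\le1_{A_0}$. The matrix $B=E\{\vartheta\,s_{-0}s_{-0}^T\}$ is positive semidefinite and $O(r)$. Let $h=(\Delta h_{0j})_{j\ge1}$. Using (18), and $s_0\le r|s|$ on $A_0$, we find
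$$\Delta N=-(Bh)e_0^T+O(r^p|\Delta\zeta|_*).$$
By (5), $2h=G\Delta\psi+O(\|\Delta\Gamma\|+r|\Delta\zeta|_*)$.

Also, (18) gives $E\{|s||\Delta v|\}=O(r|\Delta\zeta|_*)$. Taking differences factor by factor in the formulas for $\mathcal E_0,\mathcal E_1,\mathcal E_2$ shows that their differences are $O(X)$, where
$$X=r\|\Delta\Gamma\|+\Omega|\Delta\zeta|_* .$$
Hence (6) yields
$$\Delta\dot\psi=-\tfrac12BG\Delta\psi+O(X),\qquad \Delta\dot\ell=O(X),$$
$$\Delta\dot\Gamma=-C\Delta\Gamma-\Delta\Gamma\,C+O(r|\Delta\zeta|_*+X).$$
Since $GBG\succeq0$, the left side of (17) is at most
$$-2\|\Delta\Gamma\|^2+KX(|\Delta\zeta|_*+|d|_*).$$
Completing the square in $\|\Delta\Gamma\|$ and using $r^2\le\Omega$ proves (17). ∎

From here on, fix $\delta$ small enough that Lemmas 3–5 apply on $\rho\le2\delta$.

*Proof of Theorem 2:* Let $\mathcal B$ be the set of points whose solutions keep $\rho\le\delta$, converge to $I$, and satisfy $\int_0^\infty\omega\,dt\le\epsilon$. Take two such solutions, with difference $\Delta(t)$. Let $d$ be the orthogonal projection of $\Delta(0)$ on $\mathcal L$, and put
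$$Y=|\Delta-d|_*^2+|d|_*^2 .$$
Then $Y(0)=|\Delta(0)|_*^2$ and $Y(\infty)=2|d|_*^2$, while (17) gives $\dot Y\le K(\omega+\omega')Y$. For small $\epsilon$ it follows that $|d|_*^2\le\frac34|\Delta(0)|_*^2$.

The projection of $\mathcal B$ on $\mathcal L^\perp$ is therefore one-to-one with a Lipschitz inverse. Hence $\mathcal B$ has Hausdorff dimension at most $n^2-\binom m2$.

By Lemma 4, any solution with $\limsup\rho<\delta$ lies in $\mathcal B$ at some integer time. The time-$k$ maps of (3) are locally bi-Lipschitz, so the countable union of the preimages of $\mathcal B$ obeys the same dimension bound. Taking the union over all $P\in\mathcal P$ completes the proof. ∎

## IV. Analysis of the Online Algorithm

In this section the hypotheses of Theorem 3 hold. Almost surely $\sum_k\eta_k^2|s^{(k)}|^4<\infty$, so the steps of a bounded trajectory tend to zero. A trajectory that stays near $\mathcal P$ thus stays near a single permutation. It is therefore enough to show that
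$$\mathcal C=\{\limsup_k\rho(H_k)<\delta\}$$
has probability zero.

Since $\zeta$ is a quadratic polynomial in $H$, near $I$ we have

$$\zeta_{k+1}=\zeta_k+\eta_kf(\zeta_k)+\eta_k\xi(\zeta_k,s^{(k)})+\eta_k^2\xi'(\zeta_k,s^{(k)}). \tag{19}$$

Here $\xi$ has mean zero. The sizes of $\xi$ and $\xi'$, and their Lipschitz constants in $\zeta$, are at most $K(1+|s|^2)$ and $K|s|^4$ respectively.

### A. Convergent Trajectories

*Lemma 6:* Almost surely on $\mathcal C$, we have $H_k\to I$ and $\sum_k\eta_k\omega(H_k)<\infty$.

*Proof:* Let $n_k$ be the sum of the last two terms of (19), set to zero when $\rho(H_k)>\delta$. Since $\sum k^{2/3}\eta_k^2<\infty$, the series $\sum k^{1/3}n_k$ converges almost surely. Indeed, its first part is an $L^2$-bounded martingale and its second part converges absolutely. Summation by parts gives
$$w_k=\sum_{j\ge k}n_j=O(k^{-1/3}).$$

On $\mathcal C$, the points $\tilde\zeta_k=\zeta_k+w_k$ eventually satisfy $\tilde\zeta_{k+1}=\tilde\zeta_k+\eta_kf(\zeta_k)$. Interpolate them linearly at the times $t_k=\sum_{j<k}\eta_j=O(k^{1/6})$. On $[t_k,t_{k+1}]$, the resulting curve is within $O(k^{-1/3})=O(t^{-2})$ of $\zeta_k$. Since $f$ and $\omega$ are Lipschitz, Lemma 4 applies and gives both conclusions. ∎

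Fix $\epsilon>0$. Let $\mathcal C_T(\zeta)$ be the event that the algorithm, started from $\zeta$ at step $T$, keeps $\rho\le\delta$, converges to $I$, and has $\sum_{k\ge T}\eta_k\omega(H_k)\le\epsilon$. This event is empty for starting points outside $\rho\le\delta$.

*Lemma 7:* If $\sum_{k\ge T}\eta_k^2\le\epsilon$, then $\Pr(\mathcal C_T(\zeta))\le K\epsilon$ for almost every $\zeta$, with $K$ independent of $T$ and $\epsilon$.

*Proof:* Take $0\ne d\in\mathcal L$. Run the algorithm from $\zeta+d$ and from $\zeta$ on the same samples, and let $\Delta_k$ be the difference. Stop at the first $k$ for which one of the following holds:

- one of the runs has $\rho>\delta$;
- $\sum_{j=T}^k\eta_j(\omega_j+\omega_j')>2\epsilon$;
- $|\Delta_k-d|_*\ge|d|_*/2$.

Let $Y_k=\min(|\Delta_k-d|_*,|d|_*/2)^2$, so that $Y_T=0$. As a function of $\Delta_k$, this is at most $|\Delta_k-d|_*^2$ and has Lipschitz constant $|d|_*$. Use the Lipschitz bound for the last term of (19), and expand the square for the others. Before stopping, (17) gives
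$$E\{Y_{k+1}\mid\text{past}\}\le Y_k+K\big(\eta_k(\omega_k+\omega'_k)+\eta_k^2\big)|d|_*^2 .$$
The stopped process therefore has mean at most $K\epsilon|d|_*^2$.

On $\mathcal C_T(\zeta)\cap\mathcal C_T(\zeta+d)$ we have $\Delta_k\to0$, so the process stops by the third condition, with $Y=|d|_*^2/4$. Hence
$$\Pr\big(\mathcal C_T(\zeta)\cap\mathcal C_T(\zeta+d)\big)\le K\epsilon .$$

Integrate over $\zeta$ in any bounded Borel set $U$, and let $d\to0$ in $\mathcal L$. For each sample sequence, translation of the indicator $\zeta\mapsto1_{\mathcal C_T(\zeta)}$ is continuous in $L^1$. Dominated convergence gives $\int_U\Pr(\mathcal C_T(\zeta))\,d\zeta\le K\epsilon\operatorname{vol}(U)$, as required. ∎

### B. Arbitrary Initial Matrices

To handle every $H_0$, we show that the samples themselves give the state a density. When $Hs>0$, one step of (2) is the polynomial map
$$\Theta(H,s)=H-\eta Hss^T\Gamma .$$

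*Lemma 8:* Let $H$ be invertible with $\Gamma\ne0$, and let $\mathcal V$ be a proper subspace of the $n\times n$ matrices. For almost every $s$, the space $\partial_H\Theta(\mathcal V)+\operatorname{range}\partial_s\Theta$ has larger dimension than $\mathcal V$.

*Proof:* Rescale $s$ so that $\eta=1$. Put $M=I+\Gamma$, $S=ss^T$ and $S'=sw^T+ws^T$. Then
$$\partial_H\Theta(HX)=H(X-\mathcal T_sX),\qquad \partial_s\Theta(w)=-HS'\Gamma,$$
where $\mathcal T_sX=XS\Gamma+S(X^TM+MX)$. The map $\mathrm{id}-\mathcal T_s$ is invertible for almost every $s$.

Take $\Lambda\ne0$ orthogonal to $H^{-1}\mathcal V$. If the conclusion fails on a set of positive measure, then for every $w$ the rational function
$$s\mapsto\big\langle\Lambda,(\mathrm{id}-\mathcal T_s)^{-1}(S'\Gamma)\big\rangle$$
vanishes identically. Expand it at $s=0$. The linear term shows that $\langle\Lambda,B\Gamma\rangle=0$ for every symmetric $B$. The cubic term is
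$$\big\langle\Lambda,\ (S'\Gamma S+S\Gamma S')\Gamma+S\Gamma S'+SMS'\Gamma\big\rangle,$$
and its vanishing therefore reduces to

$$(s^T\Gamma s)(s^T\Lambda w)+(s^T\Gamma w)(s^T\Lambda s)+(s^TMs)(s^T\Lambda\Gamma w)=0 . \tag{20}$$

Setting $w=s$ gives $(s^T\Gamma s)(s^T\Lambda s)\equiv0$. So $s^T\Lambda s\equiv0$, and the middle term of (20) vanishes.

Choose $w$ with $\Lambda w\ne0$. The positive definite form $s^TMs$ is irreducible over the reals, so by (20) it divides $s^T\Gamma s$. Hence $\Gamma=aI$ for some $a$, and (20) gives $a(2+a)=0$. This contradicts $\Gamma\ne0$ and $M\succ0$. ∎

*Proof of Theorem 3:* A zero row remains zero, so we may assume that $H_0$ has none. The map $s\mapsto\phi(H,s)$ is positively homogeneous of degree two. Thus neither it nor any of its rows takes a prescribed nonzero value with positive probability. Almost surely, then, no $H_k$ lies in $\mathcal P$ or has a zero row, and no output is exactly zero. In particular, $H_k$ is locally a polynomial in the preceding samples. Let $r_k$ be the rank of its derivative with respect to them.

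For each pattern of output signs, the Jacobian determinant of one step with respect to $H$ is a polynomial in $s$ equal to $1$ at $s=0$. It is almost surely nonzero, so $r_k$ never decreases. By Lemma 8, until it reaches $n^2$, the rank almost surely increases at every step with $H_k$ invertible, $\Gamma_k\ne0$ and $H_ks^{(k)}>0$.

On $\mathcal C$ there are almost surely infinitely many such steps. Indeed, an orthogonal $H\ne I$ near $I$ remains unchanged until a sample has $v\ne0$, which has positive probability at each step by [2]. It then becomes $(I-\eta uv^T)H$. This is not orthogonal, because $u,v\ne0$ and $u^Tv=0$. Hence $\Gamma_k\ne0$ infinitely often. Since $\Pr(Hs>0)$ is bounded below near $I$, the conditional Borel–Cantelli lemma proves the claim.

By this and Lemma 6, almost surely on $\mathcal C$ the event
$$\{r_T=n^2,\ \rho(H_T)\le\delta\}\cap\mathcal C_T(\zeta_T)$$
holds for all large $T$. On $\{r_T=n^2\}$ the map from the samples to $H_T$ is a submersion, so the law of $H_T$ restricted to that event has a density. Later samples are independent of earlier ones, so Lemma 7 bounds the probability of the displayed event by $K\epsilon$ for large $T$. Fatou's lemma gives $\Pr(\mathcal C)\le K\epsilon$, and $\epsilon$ was arbitrary. ∎

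## V. Examples

### A. Standard Distributions

Let $s_1,\dots,s_m$ be inverse gamma, with density proportional to $x^{-\alpha-1}e^{-\tau/x}$, where $\alpha>4$ and $\tau$ is chosen for unit variance. This density is positive for all $x>0$, and $\mu^2=\alpha-2$. We have $\bar F(x)\asymp x^{-\alpha}$ at infinity, while at zero
$$F(x)\asymp x^{1-\alpha}e^{-\tau/x},\qquad \int_0^xF\sim x^2F(x)/\tau .$$
Theorem 1 therefore applies with any bounded $s_0$, such as a uniform source.

For Theorems 2 and 3, take a density proportional to $e^{nx}$ on $[0,1]$, and scale it to unit variance to obtain $s_0$. Before scaling, its mean exceeds $1-1/n$, so $b/\mu_0<n/(n-1)$. As $\alpha\to\infty$, the right side of (A3) tends to $(n-1)/(n-2)$, which is larger. So for every $n\ge3$, all three theorems apply once $\alpha$ is large enough.

For a specific case with $n=3$, scale the density $\frac23(1+x)$ on $[0,1]$ to obtain $s_0$, and take $\alpha=17$. Then $\mu_0^2=50/13$ and $\mu^2=15$, and (A3) reads $9/5<233/129$, which is true.

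Instability also occurs arbitrarily close to the uniform sources simulated in [3]. For $n-1$ of them, multiply the density by $(x/\epsilon)^7$ on $[0,\epsilon]$, append a tail $\epsilon x^{-6}$, and restore unit mass and variance. Then (A1) holds with $a=8$ and $\alpha=5$. As $\epsilon\to0$, the distribution tends to the uniform one in total variation and in its first four moments.

Theorem 1 does not require a power-law tail. An exponential upper tail, with $F(x)=\exp(-x^{-3})$ near zero, also satisfies (A1).

### B. Size of the Drift

The theorems do not estimate $\delta$, but the drift behind them can carry the weights a long way. Let $e_*=m^{-1/2}\sum_{j\ge1}e_j$, and write $x_*=e_*^Tx$ for any vector $x$. Define
$$Q_\theta=\exp\big(\theta(e_0e_*^T-e_*e_0^T)\big).$$
At $H=Q_\theta$ we have $y_0=s_0\cos\theta+s_*\sin\theta$. So for $\theta$ near $\pi/2$, this output has almost entirely lost its source.

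*Proposition 2:* Let $n\ge3$, let $s_0$ be bounded, and let $0<\theta_1<\theta_2<\pi/2$. For every $\epsilon_0>0$ there are sources $s_1,\dots,s_m$ satisfying (A1) for which the solution of (3) from $Q_{\theta_1}$ passes within $\epsilon_0$ of $Q_{\theta_2}$.

*Proof:* Let the distribution of $s_1$ be a mixture of three parts:

- with probability $\epsilon$, a Pareto distribution of index $5$ on $[L,\infty)$;
- with probability $\epsilon^2$, the distribution function $x^8$ on $[0,1]$;
- otherwise, a uniform distribution on a subinterval of $[\mu-2,\mu+2]$.

For small $\epsilon$, the subinterval can be chosen to give mean $\mu$ and variance one. Condition (A1) holds.

Consider the arc $\theta_1/2\le\theta\le\theta_2$, and put $\bar y=Q_\theta\bar s$. Choose $\mu$ so large that $\mu\cos\theta_2>b+5$ and $\mu_0\bar y_*\ge2$ on the arc. Then choose $L>\sqrt m\,b(1+|\bar s|^2)$.

Near the arc, row $0$ is positive, so $v_0=0$. The other outputs are positive whenever $s_1,\dots,s_m$ all lie in $[\mu-2,\mu+2]$. Thus $\nu=O(\epsilon)$. The solution remains in $\mathcal S$, with polar form $H=Q_\theta(I+\Gamma)^{1/2}$. By (8), $\frac d{dt}\|\Gamma\|\le-\|\Gamma\|+K\epsilon$, so $\Gamma=O(\epsilon)$ while $\theta$ is on the arc. Consequently
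$$Q_\theta^T\dot H=-C\Gamma-\tilde N+O(\epsilon^2),\qquad \tilde N=Q_\theta^TE\{uv^T\}Q_\theta,$$
where $u$ and $v$ are now evaluated at $Q_\theta$. The cancellation in Lemma 1 gives

$$\begin{aligned}\frac d{dt}\big(2\theta+\gamma e_0^T[\Gamma,C]e_*\big)&=e_0^T\mathcal R(\tilde N)e_*+O(\epsilon^2)\\&=2\gamma E\big\{v_*\big[\bar y_0\bar y_*u_*-(1+\bar y_*^2)y_0\big]\big\}+O(\epsilon^2).\end{aligned} \tag{21}$$

We have $u_*\ge y_*$ and $y_0\le b+s_*$. Since $Q_\theta$ is a plane rotation, $\bar y_0y_*-\bar y_*y_0=\mu_0s_*-\bar s_*s_0$. The square bracket inside the expectation is therefore at least
$$s_*-b(1+|\bar s|^2),$$
which is positive whenever a Pareto value is present.

Samples with a sufficiently large Pareto value of $s_1$, and with $s_2,\dots,s_m$ near $\mu$, have $v_2\ge1$. They contribute at least $c\epsilon$ to (21). Samples with $v\ne0$ and no Pareto value are bounded and have probability $O(\epsilon^2)$. So for small $\epsilon$, (21) is at least $c\epsilon/2$. Hence $\theta$ reaches $\theta_2$, with $\Gamma=O(\epsilon)$. ∎

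## VI. Discussion

The instability belongs to the rule (1), and not to the nonnegativity criterion. On the orthogonal group, the reconstruction error has an isolated zero at each permutation matrix. Any continuous descent of it, such as the flow of [7], is therefore Lyapunov stable there. Rule (1) omits a gradient term that vanishes when $\Gamma=0$. But rectification continually regenerates $\Gamma$, and the remaining restoring term $-C\Gamma$ has a skew-symmetric part. This produces the commutator in $\mathcal R$, and with it the positive coefficient of $N_{jl}$ used in (10).

Theorem 3 allows any initial matrix. A preliminary phase of sign corrections, restarts, or estimation by another ICA method therefore does not alter its conclusion, provided that (2) is then run on fresh samples from a matrix that is not exactly a solution.

Our sources are well grounded as defined in [2] and [3], but (A1) implies $F(x)=o(x)$. We have not decided whether instability is possible when every density is bounded away from zero near the origin. We do not claim that (A1)–(A3) are necessary. Nor have we treated constant learning rates, or described where trajectories go after they are repelled.

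## VII. Conclusion

We have shown that, for any $n\ge3$, the separating matrices of the nonnegative PCA ode are unstable for sources satisfying (A1). The conjecture of [3] thus fails even locally. Under (A1)–(A3), the ode finds the sources from almost no initial matrix. With the further assumptions of Theorem 3, the online algorithm converges to them with probability zero unless it starts at an exact solution.
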